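\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ddl}{\textsc{ddl}}
\newcommand{\views}{\mathcal B}
\newcommand{\D}{\mathbf D}
\newcommand{\ddia}[1]{\langle #1\rangle}
\newcommand{\adia}{\lozenge}
\newcommand{\abox}{\square}
\newcommand{\cdia}{\blacklozenge}
\newcommand{\md}{\mathrm{md}}

\title{Deliberation without disagreement: The laws of deliberative dynamic logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the deliberative dynamic logic of Pedersen and Dyrkolbotn, agents with different views build a joint argumentation framework one argument at a time. We ask which laws this process obeys, and whether they reveal that the agents disagree. A law is a modal schema all of whose instances hold at every finite, non-empty stage of every deliberation. Under mild conditions on the argumentation semantics, met by the standard ones, we show that the laws do not depend on the semantics and that every non-law is refuted by finite acyclic views. The set of laws is coNEXPTIME-complete, and no set of schemata of bounded modal depth axiomatizes it as a normal modal logic. Disagreement costs exactly one principle, the determinism of updates with a named argument. A schema that names no argument is a law as soon as its instances hold when there are no attacks at all. The main tool is a combinatorial theorem: under the reflexive covering relation, every finite semimodular lattice is a bounded morphic image of a finite Boolean lattice.
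\end{abstract}

\section{Introduction}

We study the general principles that govern the stepwise construction of a consensus. Our setting is the deliberative dynamic logic (\ddl) of Pedersen and Dyrkolbotn \cite{PD}. Each agent has a view of which arguments attack which, in the sense of Dung \cite{Dung}. A deliberative step puts an argument on the table and may adopt some of the disputed attacks. The formula $\ddia p\phi$ says that some step with the argument $p$ leads to $\phi$, and $\adia\phi$ says that some step with some argument does.

Proposition 1 of \cite{PD} lists four principles, among them $\adia\abox\phi\to\abox\adia\phi$, that hold whatever $\phi$ is. We call such principles \emph{laws}, evaluating them at the stages that deliberation can reach in one or more steps. Disagreement is what \ddl\ was designed to model, so it is natural to ask: \emph{what are all the laws of deliberation, and what trace does disagreement leave in them?}

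We answer this under mild assumptions on the argumentation semantics. There are exactly two logics, one for a single agent and one for any larger number. The first arises from the second by adding $\ddia pP\to[p]P$. They have the same laws in $\adia$ alone, namely the modal logic of adding at most one element to a subset of a finite set. Both logics are coNEXPTIME-complete, and neither has an axiomatization of bounded modal depth. Moreover, a schema that fails for arbitrary views already fails for finite acyclic ones. The shrinking theorem of \cite{PD} keeps the formula fixed and assumes finite branching. Ours may change the instance of the schema, and assumes nothing about the views.

Questions of this kind have been asked for other logics. Holliday, Hoshi and Icard \cite{HHI} studied the schematic validities of public announcement logic. Hamkins and L\"owe \cite{HL} determined those of forcing, and Hamkins and Wo{\l}oszyn \cite{HW} studied those of extensions of graphs and other structures. From \cite{HL} we borrow the plan of labelling a finite frame by independent statements that stay true once they are made true. The extension modalities in these last two papers are transitive, however, whereas $\adia$ takes one argument at a time, so a simulation has to keep pace step by step. For symmetric one-step relations, see the work of Kudinov, Shapirovsky and Shehtman on Hamming spaces \cite{KSS}. Gasquet \cite{Gasquet} proved NEXPTIME-completeness of satisfiability for $\mathbf K$ with the confluence axiom $\adia\abox P\to\abox\adia P$. Our lower bound also rests on confluence and tiling, but confluence turns out to be only the first of infinitely many constraints.

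The main difficulty is that a modal countermodel may offer an option only after certain other steps have been taken, while in \ddl\ any argument can be raised at any time. We show that finitely many freely ordered steps can simulate any finite system of prerequisites. The closest result we know is that of Cz\'edli and Schmidt \cite{CS}: the finite semimodular lattices are the cover-preserving join-homomorphic images of finite products of finite chains. From Boolean lattices such maps yield only lattices generated by their atoms. We obtain all finite semimodular lattices by using bounded morphisms instead.

Section~\ref{sec:back} recalls \ddl\ and defines its laws. Section~\ref{sec:cube} proves the combinatorial theorem, and Section~\ref{sec:finite} uses it to refute non-laws on finite bases. Section~\ref{sec:dis} determines the effect of disagreement, Section~\ref{sec:comp} treats complexity and axiomatization, and Section~\ref{sec:conc} concludes.

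\section{Background on deliberative dynamic logic}\label{sec:back}

We write $T+x$ for $T\cup\{x\}$ and $T-x$ for $T\setminus\{x\}$. Fix a countably infinite set $\Pi$ of arguments. An argumentation framework (AF) is a digraph $(S,E)$ with $S\subseteq\Pi$, whose edges are called attacks. A semantics assigns to each AF a set of subsets of $S$, its \emph{extensions}. Throughout the paper we assume the following.
\begin{enumerate}
\item No extension contains both ends of an attack.
\item The semantics is \emph{normal} \cite{PD}: the extensions of an AF are the unions obtained by choosing one extension of each connected component.
\item In a finite AF where no argument both attacks and is attacked, every unattacked argument belongs to some extension.
\end{enumerate}
The admissible, complete, grounded, preferred and stable semantics all qualify.

A \emph{basis} for $k\ge1$ agents is a tuple $\views=(V_1,\dots,V_k)$ of views $V_i\subseteq\Pi\times\Pi$. Put $I=\bigcap_iV_i$ and $U=\bigcup_iV_i$. We call $\views$ finite, acyclic or empty if $U$ is. The \emph{points} of its Kripke model are the AFs $(S,E)$ with $I|_S\subseteq E\subseteq U|_S$, and the updates of \cite{PD} amount to
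\[
(S,E)\,R_p\,(S',E')\iff S'=S+p\text{ and }E\subseteq E',\qquad R=\bigcup_{p\in\Pi}R_p .
\]
Formulas of \ddl\ are built from atoms $\cdia\alpha$ by Boolean connectives, the diamonds $\ddia p$ of the $R_p$, and the diamond $\adia$ of $R$. The duals are $[p]$ and $\abox$. An extension gives value $1$ to its members, $0$ to the arguments it attacks, and $\frac12$ to the rest of $\Pi$. The atom $\cdia\alpha$ says that some extension of the current point gives value $1$ to the three-valued {\L}ukasiewicz formula $\alpha$. Thus $\cdia p$ says that some extension contains $p$, and $\cdia\neg p$ that some extension attacks $p$.

\begin{definition}
A \emph{schema} is built from variables $P,Q,\dots$ by Boolean connectives, $\adia$ and the $\ddia p$. Its \emph{names} are the arguments occurring in it, and it is \emph{anonymous} if it has none. An \emph{instance} results from substituting \ddl\ formulas for the variables.

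A \emph{stage} is a point $(S,E)$ with $S$ finite and non-empty. A schema is a \emph{law} for $k$ agents if all its instances are true at all stages of all $k$-agent bases. The set of these laws is $\D_k$.
\end{definition}

The stages are the points reachable from $(\emptyset,\emptyset)$ in one or more steps. They form a generated subframe on which $R$ is reflexive. For finite bases we will see that admitting all points gives the same laws. For infinite bases the restriction matters. If a single agent holds that all other arguments attack $p$, and sees no further attacks, then $\neg\cdia p\wedge[p]\neg\cdia\neg p$ is true at the empty point and at none of its successors, although $P\to\adia P$ is a law.

We use standard modal notions \cite{CZ}, and write $\md(\phi)$ for modal depth. A \emph{bounded morphism} $f$ between frames preserves each relation and satisfies the back condition: every successor of $f(w)$ is the image of a successor of $w$. Pulling a valuation back along $f$ preserves truth. A schema is \emph{valid} on a frame if it is true everywhere under every valuation.

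Let $\views$ be finite, and let $K\subseteq\Pi$ be a finite set containing all arguments occurring in $U$. Let $W_K$ be the frame of points with $S\subseteq K$. It has the relations $R_p$ for $p\in K$, and $(S,E)\,R\,(S',E')$ holds when $S\subseteq S'$, $E\subseteq E'$ and $|S'\setminus S|\le1$.

\begin{lemma}\label{lem:restrict}
The map $(S,E)\mapsto(S\cap K,E)$ is a bounded morphism from the frame of all points to $W_K$, and it maps the stages onto $W_K$. The truth of a formula mentioning only arguments from $K$ depends only on the image of the point.
\end{lemma}
\begin{proof}
The relations are clearly preserved. A step of $W_K$ that adds no argument is matched by an update with an argument outside $K$, and all other steps are matched by the same update. Adding an argument outside $K$ also turns any point of $W_K$ into a stage. Arguments outside $K$ are isolated, and an AF consisting of one isolated argument has an extension. By normality they do not affect atoms over $K$. The last claim follows by induction on formulas. \qed
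\end{proof}

\section{Simulating prerequisites on cubes}\label{sec:cube}

In a finite poset, write $u\prec v$ if $v$ covers $u$, and $u\preceq v$ if $u\prec v$ or $u=v$. Unless stated otherwise, we regard a poset as a frame with $R={\preceq}$. A \emph{cube} is the lattice $2^X$ of subsets of a finite set $X$. It is the frame $W_X$ of the empty basis. A system of prerequisites is a finite poset $Z$, and its possible states form the distributive lattice $J(Z)$ of down-sets.

For example, let $Z$ consist of $a$ and two incomparable elements $b,c$ above it. Take $X=\{1,2,3,4\}$. Send $\emptyset$ to $\emptyset$, singletons to $\{a\}$, the pairs $\{1,2\}$ and $\{3,4\}$ to $\{a,b\}$, the other pairs to $\{a,c\}$, and larger sets to $Z$. This is a bounded morphism from $2^X$ onto $J(Z)$.

In general we build such a map by repairing failures of the back condition. If a set $A$ lacks a successor, we add an element $z$ that supplies it. When $z$ arrives before all of $A$ is present, it stands in for the first missing member of $A$, much as a car takes the first free place in the parking problem of \cite{KW}. This creates copies of the other failures, so we must show that the repairs can be made to terminate.

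\begin{definition}\label{def:move}
Let $H$ be a finite $r$-uniform hypergraph, that is, a finite set of $r$-element sets. A \emph{move} consists of an edge $A\in H$, an enumeration $a_1,\dots,a_r$ of $A$, and a vertex $z$ not occurring in $H$. For $T\not\supseteq A+z$ put
\[
\pi(T)=\begin{cases}T&\text{if }z\notin T,\\ T-z+a_j&\text{if $z\in T$ and $j$ is least with }a_j\notin T.\end{cases}
\]
The \emph{result} of the move is $\{T: |T|=r,\ \pi(T)\in H\setminus\{A\}\}$.
\end{definition}

Up to isomorphism the result does not depend on $z$. Its edges avoiding $z$ are exactly those of $H\setminus\{A\}$. Let $\ell(H)\le\infty$ be the least number of moves that turn $H$ into the empty hypergraph. Then
\begin{equation}\label{eq:mono}
H\subseteq H'\quad\text{implies}\quad\ell(H)\le\ell(H').
\end{equation}
Indeed, copy each move made on the larger hypergraph if its edge lies in the smaller one, and skip it otherwise. This maintains the inclusion.

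\begin{lemma}\label{lem:game}
$\ell(H)$ is finite for every finite uniform hypergraph $H$.
\end{lemma}
\begin{proof}
We use induction on $r$. For $r=0$ at most one move is needed. Let $r\ge1$. For a vertex $x$, the link $H_x=\{T-x: x\in T\in H\}$ is $(r-1)$-uniform, so $\ell(H_x)$ is finite. We claim that some sequence of moves turns $H$ into $\{T\in H: x\notin T\}$. Applying this to each vertex of $H$ in turn proves the lemma.

We prove the claim, for all $H$ and $x$ at once, by induction on $\ell=\ell(H_x)$. If $\ell=0$ there is nothing to do. Otherwise let $a_2,\dots,a_r$ be the enumeration in the first move of a shortest sequence for $H_x$. On $H$, play the edge $A$ enumerated as $x,a_2,\dots,a_r$, with a new vertex $z$, and call the result $H'$.

Let $T$ be an $(r-1)$-set avoiding $z$. If $x\notin T$, then $\pi(T+z)=T+x$, so $T\in H'_z$ if and only if $T\in H_x\setminus\{A-x\}$. If $x\in T$, then $\pi(T+z)=T+a_j$ for the first missing $a_j$, so $T\in H'_z$ if and only if $T-x+a_j\in H_x\setminus\{A-x\}$. Thus $H'_z$ is exactly the result of the chosen move on $H_x$, with $x$ as the new vertex. Hence $\ell(H'_z)=\ell-1$.

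By the induction hypothesis at $z$, we can turn $H'$ into $H\setminus\{A\}$. The link of $x$ in this hypergraph is $H_x\setminus\{A-x\}\subseteq H'_z$. By (\ref{eq:mono}) the induction hypothesis applies again, now at $x$, and gives the claim. \qed
\end{proof}

Now let $W$ be a finite poset with least element $0$ and greatest element $1$ that is \emph{graded}, meaning that all maximal chains have the same length. Write $u\rightsquigarrow v$ if $u\prec v$ or $u=v=1$. A \emph{shift} for a cover $u\prec v$ is a map $g:[u,1]\to W$ such that, for all $x,y\ge u$,
\[
g(u)=v,\qquad x\rightsquigarrow g(x),\qquad x\rightsquigarrow y\ \Rightarrow\ g(x)\rightsquigarrow g(y).
\]

\begin{theorem}\label{thm:cube}
Let $W$ be a finite graded poset with $0$ and $1$ in which every cover has a shift. Then there is a bounded morphism $f$ from a cube onto $W$ with $f(\emptyset)=0$.
\end{theorem}
\begin{proof}
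Call $f:2^X\to W$ \emph{strict} if $f(\emptyset)=0$ and $f(T)\rightsquigarrow f(T+x)$ whenever $x\notin T$. Such a map is monotone, and the rank of $f(T)$ is the smaller of $|T|$ and the rank of $1$. For $v\in W$ of rank $r+1$, the failures of the back condition form the $r$-uniform hypergraph
\[
H(f,v)=\{T\subseteq X: f(T)\prec v\text{ and }f(T+x)\ne v\text{ for all }x\in X\}.
\]
A strict map for which all these are empty is a bounded morphism. It is onto because every element is reached from $0$ by covers.

\paragraph{One repair.} Consider a move on $H(f,v)$ with edge $A$ and new vertex $z\notin X$. Let $g$ be a shift for $f(A)\prec v$. Extend $f$ to $f':2^{X+z}\to W$ by putting, for $T\subseteq X$,
\[
f'(T+z)=\begin{cases}g(f(T))&\text{if }A\subseteq T,\\ f(T+a_j)&\text{if $j$ is least with }a_j\notin T.\end{cases}
\]
In both cases $f'(T)\rightsquigarrow f'(T+z)$. For strictness it remains to check that $f'(T+z)\rightsquigarrow f'(T+x+z)$ for $x\in X\setminus T$. If $A\subseteq T$, this holds because $g$ preserves $\rightsquigarrow$. Otherwise let $a_j$ be the first element missing from $T$. If $x\neq a_j$, the two values are $f(T+a_j)$ and $f(T+a_j+x)$. If $x=a_j$, they are $f'(T+x)$ and $f'(T+x+z)$. So $f'$ is strict.

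Let $T\subseteq X+z$ have at most $r$ elements. Then $f'(T)=f(\pi(T))$, and $f'(T+x)=f(\pi(T)+x)$ for all $x\in X\setminus\pi(T)$. So for every $v'\neq0$ of rank at most $r+1$, $T\in H(f',v')$ implies $\pi(T)\in H(f,v')$. In particular $H(f',v')$ is empty if $H(f,v')$ is. If $\pi(T)=A$, then $T\prec A+z$ and $f'(A+z)=v$, so $T\notin H(f',v)$. Hence $H(f',v)$ is contained in the result of the move.

\paragraph{Termination.} Start with $X=\emptyset$ and treat the elements $v\ne0$ in order of increasing rank. By Lemma~\ref{lem:game} and (\ref{eq:mono}), finitely many repairs make $H(f,v)$ empty. The hypergraphs treated earlier stay empty. \qed
\end{proof}

A finite lattice is \emph{semimodular} if $u\prec v$ implies $u\vee w\preceq v\vee w$. Such lattices are graded, and they include the finite distributive lattices.

\begin{corollary}\label{cor:semi}
Every finite semimodular lattice is the image of a cube under a bounded morphism sending $\emptyset$ to $0$.
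\end{corollary}
\begin{proof}
Given $u\prec v$, choose a chain $u=c_0\prec c_1\prec\dots\prec c_t=1$ with $c_1=v$. Put $g(1)=1$. For $u\le x<1$ put $g(x)=x\vee c_j$, where $j$ is least with $c_j\not\le x$. Since $c_{j-1}\le x$, we have $x\prec g(x)$. Let $x\prec y$. If $c_j\le y$, then $g(x)=y\rightsquigarrow g(y)$. Otherwise $g(y)=y\vee c_j\ge g(x)$, and the ranks differ by one. So $g$ is a shift. \qed
\end{proof}

\section{Refuting schemata on finite bases}\label{sec:finite}

We pass from arbitrary bases to finite ones through frames in which steps may have prerequisites. A lattice $L$ will record which disputed attacks have been adopted.

\begin{definition}
Let $N\subseteq\Pi$ be finite and let $Z$ be a finite poset disjoint from $\Pi$. A \emph{configuration} is the union of a down-set of $Z$ and a subset of $N$. An \emph{agenda} consists of such $N$ and $Z$, a finite lattice $L$, and a map $\sigma$ from $L$ to configurations, where $\sigma(e\vee e')=\sigma(e)\cup\sigma(e')$, and $\sigma(e)=\emptyset$ exactly when $e=0$. It is \emph{plain} if $L=\{0\}$.

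Its frame consists of the pairs $(C,e)$ with $C$ a configuration and $\sigma(e)\subseteq C$. The \emph{root} is $(\emptyset,0)$, and for $p\in N$
\begin{align*}
(C,e)\,R\,(C',e')&\iff C\subseteq C',\ |C'\setminus C|\le1\text{ and }e\le e',\\
(C,e)\,R_p\,(C',e')&\iff C'=C+p\text{ and }e\le e'.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:realize}
If a schema $\phi$ with names in $N$ is satisfiable at the root of an agenda, then an instance of $\phi$ is true at a stage of a finite acyclic two-agent basis. If the agenda is plain, the basis can be taken empty.
\end{lemma}
\begin{proof}
By Corollary~\ref{cor:semi} there is a bounded morphism $f:2^X\to J(Z)$ with $f(\emptyset)=\emptyset$. We may assume $X\subseteq\Pi\setminus N$. For $Y\subseteq X\cup N$ put $\hat f(Y)=f(Y\cap X)\cup(Y\cap N)$.

\paragraph{The basis.} Call $(Y,e)$ a \emph{button} if $e\ne0$ and $\sigma(e)\subseteq\hat f(Y)$. This forces $Y\ne\emptyset$. For each button and each $y\in Y$ take a fresh argument $b_{Y,e,y}$, and call $(y,b_{Y,e,y})$ an attack of that button. Let $V_1=\emptyset$ and let $V_2$ consist of all these attacks. A plain agenda has no buttons.

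Let $q_0$ be the stage without attacks that consists of all the $b_{Y,e,y}$ and one more fresh argument $b$. At a stage $q=(S,E)$ reachable from $q_0$, put $Y_q=S\cap(X\cup N)$. Call a button \emph{pushed} if all its attacks lie in $E$, and define
\[
F(q)=\Big(\hat f(Y_q),\ \bigvee\{e:(Y,e)\text{ is pushed for some }Y\}\Big).
\]
A pushed button has $Y\subseteq Y_q$, so $F(q)$ belongs to the agenda frame. Also $F(q_0)$ is the root, and $F$ preserves $R$ and the $R_p$.

\paragraph{The back condition.} Let $(C',e')$ be a successor of $F(q)=(C,e)$. There is an argument $x$ such that $Y'=(S+x)\cap(X\cup N)$ satisfies $\hat f(Y')=C'$. For an $R_p$-step take $x=p$. For an $R$-step take $b$ if $C'=C$, take the new name if one is added, and otherwise use the back condition for $f$. Update with $x$, adopting just the attacks of the button $(Y',e')$, or none if $e'=0$. Different buttons share no attacks, so no other button becomes pushed. The new stage is mapped to $(C',e\vee e')=(C',e')$.

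\paragraph{The instance.} In these stages no argument both attacks and is attacked. Hence $\cdia y$ holds exactly when $y\in S$, for $y\in X\cup N$, and $\cdia\neg b_{Y,e,y}$ holds exactly when $(y,b_{Y,e,y})\in E$. These finitely many atoms determine $F(q)$. Given a valuation satisfying $\phi$ at the root, substitute for each variable a Boolean combination of atoms defining the preimage of its value under $F$. This instance is true at $q_0$. \qed
\end{proof}

For the converse we select witnesses from an arbitrary model. We use two familiar devices \cite{CZ}. One is to choose maximal witnesses, as in selective filtration for Grzegorczyk's logic. The other is to join incomparable choices at a top element, as for the logic of the weak excluded middle.

\begin{lemma}\label{lem:select}
Let $\phi$ be a schema of length $n$ and depth $d$, with set of names $N$. There is an agenda, depending only on $\phi$, with the following properties.
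\begin{enumerate}
\item The part of its frame with $|C|\le d$ can be computed in time $2^{n^{O(1)}}$.
\item If $\phi$ is true at a stage of some basis under some valuation, then $\phi$ is satisfiable at the root.
\end{enumerate}
If only one-agent bases are considered in 2, the agenda can be taken plain.
\end{lemma}
\begin{proof}
Put $\mu=2^n(1+n2^n)^{n^2}$ and $m=n2^n\mu$. Below, $\psi$ and the $\psi_i$ range over subformulas of $\phi$.

\paragraph{The poset.} Let $Z_0=\emptyset$. To obtain $Z_{i+1}$, take each $i$-element down-set $D$ of $Z_i$ and add new elements $z_{D,1},\dots,z_{D,m}$ lying above exactly the members of $D$. Put $Z=Z_d$. A down-set $D$ of $Z$ with $i<d$ elements lies in $Z_i$, since every later element has at least $i$ elements strictly below it. So all the $z_{D,j}$ exist.

\paragraph{The lattice.} Let $L$ consist of the sequences
\[
e=\big(B;(C_1,\psi_1),\dots,(C_t,\psi_t)\big),\qquad t\ge0,
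\]
where $B\subsetneq C_1\subseteq\dots\subseteq C_t$ are configurations and no pair is repeated. For $t=0$ we write $(B)$. Put $\beta(e)=B$, and let $\sigma(e)$ be the last configuration in $e$. Define $e\le e'$ to mean that $e$ is an initial segment of $e'$, or that $\sigma(e)\subseteq\beta(e')$.

Both $\beta$ and $\sigma$ are monotone, which gives transitivity. If $e\le e'\le e$ and one of the inequalities holds by the second clause, then all four values of $\beta$ and $\sigma$ coincide, so $e=e'=(B)$. Thus $\le$ is a partial order, with least element $0=(\emptyset)$.

Let $e,e'$ be incomparable, with a common upper bound $e''$. If $e$ were an initial segment of $e''$, then either $e'$ would be one too, or $\sigma(e')\subseteq\beta(e'')=\beta(e)$. Both contradict incomparability. By symmetry $\sigma(e)\cup\sigma(e')\subseteq\beta(e'')$. Hence $e\vee e'=(\sigma(e)\cup\sigma(e'))$, and we have an agenda.

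\paragraph{Size.} If $|C|\le d$, a sequence $e$ with $\sigma(e)\subseteq C$ has at most $dn$ pairs, so there are at most $\mu$ such sequences. A configuration with at most $d$ elements is built by at most $d$ additions, each of a name or of some $z_{D,j}$ with $D$ already present. So there are at most $(1+n+2^nm)^n$ of them. Listing these objects and comparing them gives the first property.

\paragraph{The map to stages.} Suppose that $\phi$ is true at a stage $(S_0,E_0)$ under some valuation. We choose an argument $u(z)$ for each $z\in Z$, set $u(p)=p$ for $p\in N$, and write $S(C)=S_0\cup u[C]$. Once $u$ is known on $\sigma(e)$, we define $E(e)\subseteq U|_{S(\sigma(e))}$ as follows.
\begin{itemize}
\item $E(0)=E_0$, and $E(e)=U|_{S(B)}$ if $e=(B)$ with $B\ne\emptyset$.
\item Let $e'$ be $e$ followed by $(C,\psi)$. Among the stages $(S(C),E)$ that satisfy $\psi$ and have $E\supseteq E(e)$, choose one with $E$ maximal, and put $E(e')=E$. There are finitely many such stages. If there is none, put $E(e')=E(e)$.
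\end{itemize}
Put $h(C,e)=(S(C),\,E(e)\cup I|_{S(C)})$, which is a stage.

We choose $u$ by recursion on the construction of $Z$. For a down-set $D$ with $|D|<d$, list the triples $(A,e,\psi)$ with $A\subseteq N$, $|D\cup A|<d$ and $\sigma(e)\subseteq D\cup A$. There are at most $m$, and the stages $h(D\cup A,e)$ are already defined. For the $j$th triple, let $u(z_{D,j})$ be an argument $x$ such that $\ddia x\psi$ is true at $h(D\cup A,e)$, if there is one. All remaining values of $u$ are arbitrary.

Either clause defining $e\le e'$ gives $E(e)\subseteq E(e')$. So $h$ preserves the $R_p$. It also preserves $R$, where a step with $C'=C$ is matched by an update with a member of $S_0$. The root is mapped to $(S_0,E_0)$.

\paragraph{Witnesses.} We claim the following. Suppose that $\sigma(e)\subseteq C'\ne\emptyset$, and that a stage $(S(C'),E)$ with $E\supseteq E(e)$ satisfies $\psi$. Then $h(C',e')$ satisfies $\psi$ for some $e'\ge e$ with $\sigma(e')\subseteq C'$.

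If $e$ followed by $(C',\psi)$ belongs to $L$, take it as $e'$. Otherwise there are two cases. If $e=(C')$, then $E(e)=U|_{S(C')}$. If $(C',\psi)$ already occurs in $e$, then $E$ was a candidate when that pair was treated, and it contains the maximal candidate chosen then. In both cases $E=E(e)$, so $e'=e$ works.

\paragraph{Truth.} Pull the valuation back along $h$. We show by induction on $\psi$ that $(C,e)$ and $h(C,e)$ agree on $\psi$ whenever $|C|+\md(\psi)\le d$. Variables and Boolean connectives are immediate. A diamond formula true at $(C,e)$ is true at $h(C,e)$, since $h$ preserves the relations.

If $\ddia p\psi$ is true at $h(C,e)$, apply the claim with $C'=C+p$. If $\adia\psi$ is true there, write $C=D\cup A$, let $(A,e,\psi)$ be the $j$th triple for $D$, and apply the claim with $C'=C+z_{D,j}$. In each case $(C',e')$ is a successor of the required kind, and it satisfies $\psi$ by the induction hypothesis. So $\phi$ is true at the root.

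For one agent, a stage is determined by its arguments. The claim then always holds with $e'=e$, and the same proof works with $L=\{0\}$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every $k\ge1$ and every schema $\chi$, the following are equivalent.
\begin{enumerate}
\item $\chi\in\D_k$.
\item All instances of $\chi$ are true at all points of all finite $k$-agent bases.
\item All instances of $\chi$ are true at all stages of all finite acyclic $k$-agent bases.
\item $\chi$ is valid on the frame of stages of every $k$-agent basis.
\end{enumerate}
In particular, $\D_k$ is a normal modal logic, and it is the same for all semantics satisfying the assumptions of Section~\ref{sec:back}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:restrict}, with $K$ containing the arguments of the instance, shows that 1 implies 2. Clearly 2 implies 3 and 4 implies 1. If 4 fails, apply Lemmas~\ref{lem:select} and~\ref{lem:realize} to $\neg\chi$. For $k=1$ they give the empty basis. For $k\ge2$ they give a finite acyclic two-agent basis, and repeating a view does not change the model. So 3 fails. \qed
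\end{proof}

\section{The trace of disagreement}\label{sec:dis}

When agents disagree, one step can adopt many attacks at once, so $R$ is no longer a covering relation. Cubes can simulate this too.

\begin{lemma}\label{lem:join}
Let $W$ be a finite lattice and $R$ a relation with ${\preceq}\subseteq R\subseteq{\le}$, such that $u\,R\,v$ implies $(u\vee w)\,R\,(v\vee w)$. Then $(W,R)$ is a bounded morphic image of a cube.
\end{lemma}
\begin{proof}
List $W$ as $w_0,\dots,w_t$, with smaller elements first. We build a finite poset $Z$ labelled by elements of $W$, and write $\lambda(D)$ for the join of the labels in $D$. Start with the empty poset. In round $i=1,\dots,t$, take each down-set $D$ of the poset from the earlier rounds with $\lambda(D)\,R\,w_i$ and $\lambda(D)\ne w_i$. Add an element $z_{D,i}$ with label $w_i$, above exactly the members of $D$.

If $C\prec C+z_{D,i}$ in $J(Z)$, then $D\subseteq C$. Joining $\lambda(D)\,R\,w_i$ with $\lambda(C)$ gives $\lambda(C)\,R\,\lambda(C+z_{D,i})$. Conversely, let $\lambda(C)\,R\,w_i$ and $\lambda(C)\neq w_i$. All labels in $C$ are strictly below $w_i$, so $C$ was present before round $i$, and $\lambda(C+z_{C,i})=w_i$. Thus $\lambda:J(Z)\to W$ is a bounded morphism. It is onto because $\lambda(\emptyset)=0$ and $R$ contains all covers. Now apply Corollary~\ref{cor:semi}. \qed
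\end{proof}

The lemma applies to $(W_K,R)$, ordered by inclusion, where
\[
(S,E)\vee(S',E')=(S\cup S',\ E\cup E'\cup I|_{S\cup S'}).
\]
It also applies to the sublattice of points containing a given set $N\subseteq K$.

\begin{theorem}\label{thm:anon}
For an anonymous schema $\chi$ and any $k\ge1$, the following are equivalent.
\begin{enumerate}
\item $\chi\in\D_k$.
\item All instances of $\chi$ are true at all points of the empty basis.
\item $\chi$ is valid on all cubes.
\item $\chi$ is valid on all finite semimodular lattices.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, 1 implies 2. For the empty basis $W_X$ is the cube $2^X$, and each of its subsets is defined by a Boolean combination of the atoms $\cdia x$. So 2 implies 3 by Lemma~\ref{lem:restrict}. If 3 holds, then $\chi$ is valid on every $W_K$ by Lemma~\ref{lem:join}, and 1 follows from Lemma~\ref{lem:restrict} and Theorem~\ref{thm:main}. Finally, 3 and 4 are equivalent by Corollary~\ref{cor:semi}. \qed
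\end{proof}

The passage from finite bases to the empty basis used only invariance under bounded morphisms. It therefore also applies to anonymous schemata of CTL or the modal $\mu$-calculus, the extensions proposed in \cite{PD}. If all \ddl\ instances of such a schema hold throughout the empty basis, then they hold throughout every finite basis.

Names do reveal disagreement, but only through one principle.

\begin{theorem}\label{thm:det}
$\D_k=\D_2$ for all $k\ge2$, and $\D_2\subsetneq\D_1$. Moreover, $\D_1$ is the least normal modal logic containing $\D_2$ and the schemata $\ddia pP\to[p]P$, for $p\in\Pi$.
\end{theorem}
\begin{proof}
The model depends only on $I$ and $U$. Any $k\ge2$ agents can produce every pair $I\subseteq U$, and one agent produces those with $I=U$. So $\D_k=\D_2\subseteq\D_1$. For one agent each $R_p$ is a function, whereas with $V_1=\emptyset$ and $V_2=\{(p,b)\}$ the stage $(\{b\},\emptyset)$ has two $R_p$-successors. By Theorem~\ref{thm:main}, $\ddia pP\to[p]P$ lies in $\D_1\setminus\D_2$.

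Now let $\chi\in\D_1$ have depth $d$ and set of names $N$. With $\psi$ ranging over its subformulas, put
\[
\delta=\abox^d\bigwedge_{p\in N}\bigwedge_\psi(\ddia p\psi\to[p]\psi).
\]
It suffices to show that $\delta\to\chi$ is in $\D_2$. Suppose not. By Theorem~\ref{thm:main} and Lemma~\ref{lem:restrict}, $\delta\wedge\neg\chi$ is true under some valuation at a point $q$ of some $W_K$ with $N\subseteq K$.

By Lemma~\ref{lem:join}, take a bounded morphism $f$ for $R$ from a cube $2^X$ onto the points of $W_K$ containing $N$, with $X\subseteq\Pi\setminus N$. Regard $2^{X\cup N}$ as the frame $W_{X\cup N}$ of the empty basis. For $Y\subseteq X\cup N$, let $h(Y)$ be $f(Y\cap X)$ with the arguments of $N\setminus Y$ deleted. Then $h$ is onto $W_K$, and it preserves $R$ and the $R_p$ for $p\in N$.

The map $h$ satisfies the back condition for steps $h(Y)\,R\,q'$ that add no member of $N$. Indeed, put $T=Y\cap X$. Since $h(Y)\le f(T)$, we have $f(T)\,R\,(f(T)\vee q')$. Choose $T'\succeq T$ with $f(T')=f(T)\vee q'$. Then $h(T'\cup(Y\cap N))=q'$.

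Pull the valuation back along $h$. By induction on $\psi$, the points $Y$ and $h(Y)$ agree on $\psi$ whenever $h(Y)$ is reachable from $q$ in at most $d-\md(\psi)$ steps. The only case not yet covered is a witness reached from $h(Y)$ by $R_p$ with $p\in N$. There $\delta$ makes every $R_p$-successor a witness, including $h(Y+p)$. So $\chi$ fails on $W_{X\cup N}$ for the empty basis. By Lemma~\ref{lem:restrict} and Theorem~\ref{thm:main}, this contradicts $\chi\in\D_1$. \qed
\end{proof}

\section{Complexity and axiomatization}\label{sec:comp}

For the lower bound we use the following NEXPTIME-complete problem \cite[Section~6.1]{BGG}. We are given a finite set of tiles with horizontal and vertical matching relations, and a word of $n$ tiles. The question is whether the $2^n\times2^n$ torus has a tiling whose first row begins with that word.

\begin{theorem}
For every $k\ge1$, membership in $\D_k$ is coNEXPTIME-complete. Hardness holds already for anonymous schemata.
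\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} and Lemmas~\ref{lem:realize} and~\ref{lem:select}, $\chi\notin\D_k$ if and only if $\neg\chi$ is satisfiable at the root of its agenda, taken plain if $k=1$. Only points with $|C|\le\md(\chi)$ matter. We can guess a valuation on them and check it in exponential time.

For hardness, address the cells of the torus by words of $r=2n$ bits. For tiles $t,t'$, let $\kappa_{t,t'}(a,b)$ say that placing $t$ at $a$ and $t'$ at $b$ is forbidden. This means that $a=b$ and $t\ne t'$, or that $b$ is the right or upper neighbour of $a$ and the tiles do not match, or that $t$ at $a$ violates the initial word. We write $\kappa_{t,t'}$ as a propositional formula of polynomial size in negation normal form. Obtain $\kappa^+_{t,t'}$ by replacing each literal ``$a_j=c$'' by a variable $P^1_{j,c}$ and each literal ``$b_j=c$'' by $P^2_{j,c}$. This formula is monotone in its variables.

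Take further variables $T^i_t$ for $i=1,2$, and abbreviate $Q^i_0=\top$ and $Q^i_j=P^i_{j,0}\vee P^i_{j,1}$. Let $\phi$ be the conjunction of
\begin{align*}
&\abox^{2r+2}(P\to\abox P)&&\text{for each variable }P,\\
&\abox^j(Q^i_j\to\adia P^i_{j+1,0}\wedge\adia P^i_{j+1,1})&&\text{for }i=1,2\text{ and }0\le j<r,\\
&\abox^r(Q^i_r\to\adia\textstyle\bigvee_tT^i_t)&&\text{for }i=1,2,\\
&\abox^{2r+2}\neg(T^1_t\wedge T^2_{t'}\wedge\kappa^+_{t,t'})&&\text{for all tiles }t,t'.
\end{align*}

Suppose that $\phi$ is true at a point of a cube. Passing to the subcube above it, we may assume that this point is $\emptyset$. For each $i$ and each address $a$, the first three lines give a set $Y^i_a$ of size at most $r+1$ that satisfies all $P^i_{j,a_j}$ and some $T^i_t$. Call this tile $\tau_i(a)$. The set $Y^1_a\cup Y^2_b$ inherits the variables true at either part. By the last line and monotonicity, placing $\tau_1(a)$ at $a$ and $\tau_2(b)$ at $b$ is never forbidden. Taking $a=b$ shows $\tau_1=\tau_2$, so this is a tiling as required.

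Conversely, let $\tau$ be such a tiling. Take the non-empty binary words of length at most $r$ in the prefix order, and put one extra element above each word of length $r$. Let $Z$ consist of two disjoint copies of this poset. In copy $i$, label a word of length $j$ ending in $c$ by $P^i_{j,c}$, and the extra element above $a$ by $T^i_{\tau(a)}$. Make a variable true at a down-set if it labels one of its members.

The first line of $\phi$ clearly holds at $\emptyset$ in $J(Z)$. A down-set of size at most $j$ satisfying $Q^i_j$ consists of the non-empty prefixes of one word of length $j$, which gives the next two lines. A down-set of size at most $2r+2$ satisfying $T^1_t\wedge T^2_{t'}$ consists of exactly one full branch from each copy, which gives the last line. By Theorem~\ref{thm:anon}, $\neg\phi\in\D_k$ if and only if there is no tiling. \qed
\end{proof}

The four laws listed in \cite{PD} have depth two. Our last result shows that no finite list is complete, even if its names may be replaced freely.

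\begin{theorem}
For every $n\ge3$ there is an anonymous law of depth $n$ outside the normal modal logic generated by the members of $\D_1$ of depth less than $n$. Hence neither $\D_1$, nor $\D_2$, nor their common anonymous part is axiomatizable as a normal modal logic by schemata of bounded depth.
\end{theorem}
\begin{proof}
Let $[n]=\{1,\dots,n\}$. The graded poset $G$ consists of the proper subsets of $[n]$ ordered by inclusion, elements $t_1,\dots,t_n$, and a greatest element $\mathbf 1$ covering all the $t_i$. The element $t_i$ covers $[n]-j$ exactly when $j\ne i$. Interpret $R$ as $\preceq$ and each $R_p$ as the identity.

\paragraph{$G$ validates the laws of depth less than $n$.} A cube $2^X$ with all $R_p$ the identity validates $\D_1$. Indeed, for any finite set $N$ of names, it is the subframe generated by $N$ in the frame $W_{X\cup N}$ of the empty basis, with $X$ taken disjoint from $N$. Within $n-1$ steps of $\emptyset$, the frame $G$ agrees with $2^{[n]}$. So laws of depth less than $n$ hold at $\emptyset$ under every valuation.

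For the other points it suffices to find a shift for every cover $u\prec v$ with $u\ne\emptyset$, since Theorem~\ref{thm:cube} then applies to each interval $[w,\mathbf 1]$ with $w\neq\emptyset$. If $u$ has rank at least $n-1$, send $u$ to $v$ and everything above $u$ to $\mathbf 1$. Otherwise $v=u+j$. Fix $i\in u$, and order $[n]$ with $j$ first. For sets $x\supseteq u$ with $|x|\le n-2$, let $g$ add the first missing element. Send the $(n-1)$-sets above $u$ to $t_i$, and all remaining elements to $\mathbf 1$. On sets of size at most $n-2$ this is the map from Corollary~\ref{cor:semi}. The other conditions hold because $t_i$ covers every $(n-1)$-set containing $u$.

\paragraph{$G$ refutes a law of depth $n$.} Take a variable $P_w$ for each $w\in G$, and let $\theta$ be the following formula, in the style of Jankov and Fine (see \cite{CZ}):
\[
\bigwedge_{i\in[n]}\adia P_{\{i\}}\ \wedge\ \abox^n\bigwedge_{w\ne w'}\neg(P_w\wedge P_{w'})\ \wedge\ \abox^{n-1}\bigwedge_w\Big(P_w\to\abox\bigvee_{w\preceq w'}P_{w'}\Big).
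\]
It is true at $\emptyset$ in $G$ when each $P_w$ holds just at $w$.

Suppose that $\theta$ were true in a cube, without loss of generality at $\emptyset$. Choose sets $Y_i$ of size at most one satisfying $P_{\{i\}}$. For non-empty $A\subseteq[n]$, the set $\bigcup_{i\in A}Y_i$ then satisfies exactly one variable $P_{\lambda(A)}$, and $\lambda(A-i)\preceq\lambda(A)$ whenever $i\in A$ and $|A|\ge2$. By induction $\lambda(A)=A$ for $1\le|A|\le n-1$, since for distinct $i,j\in A$ the only common successor of $A-i$ and $A-j$ in $G$ is $A$. So $\lambda([n])$ is a common successor of all the sets $[n]-j$. But $G$ has no such element. By Theorem~\ref{thm:anon}, $\neg\theta$ is a law.

The schemata valid on $G$ form a normal modal logic. It contains all members of $\D_1$ of depth less than $n$, and it omits $\neg\theta$. \qed
\end{proof}

\section{Conclusion and future work}\label{sec:conc}

We have determined the laws that hold at the finite, non-empty stages of deliberation, for every semantics meeting the three assumptions of Section~\ref{sec:back}. Infinite views, cycles of attack and the choice among these semantics have no effect on them. Disagreement removes the determinism of named updates, and restoring that principle recovers all the laws of a single agent. The laws are decidable, but no set of them of bounded depth generates the rest.

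Several questions remain. We have not given an explicit infinite list of axioms. We have also not determined how large the cube in Theorem~\ref{thm:cube} must be. The recursion in Lemma~\ref{lem:game} is expensive, and the decision procedure avoids carrying it out, so a smallest refuting basis might be much larger than the agenda that certifies its existence. Finally, our theorems do not cover the empty point or the infinite points of an infinite basis. The latter include the complete assents of \cite{PD}, and it would be interesting to know which laws survive in that limit.

\end{document}
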